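# LOWER BOUNDS FOR PREFLOW ALGORITHMS USING MA ORDERINGS AND OTHER GRAPH SEARCHES

Claude

*Autonomous unpublished manuscript*

*Abstract* The maximum flow algorithm of Matsuoka and Fujishige repeatedly orders the vertices by a maximum adjacency (MA) search and pushes excess greedily along the ordering. It takes $O(n\log nU)$ iterations for $n$ vertices and integer capacities at most $U$. We replace the MA search by an arbitrary deterministic search that reads only the residual arcs incident to vertices it has already ordered, and that keeps no memory between iterations except a counter. For $U\ge n^2$, with arcs scanned in the queue order of the published implementation, every such search needs $\Omega(n\min\{n,\log U/\log\log U\})$ iterations on some network. The bound is tight up to a factor $O(\log\log U)$. For $\log U\ge n\log n$ it is tight up to a constant, and breadth-first search is optimal. We also give lower bounds for approximately greedy orderings with unrestricted information, and for MA orderings with more general pushes.

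**Keywords**: Algorithm, maximum flow, MA ordering, preflow, graph search, lower bound

## 1. Introduction

Fujishige [7] used the MA orderings of Nagamochi and Ibaraki [11] to compute maximum flows. Matsuoka and Fujishige [10] gave a preflow version, FMAP. Each of its iterations orders the vertices by an MA search from the sink and then makes one pass of greedy pushes. They proved a bound of $O(n\log nU)$ iterations and asked whether a better running time bound holds. Their pushes work with any search from the sink. It is therefore natural to ask how much could be gained by choosing the best possible search.

In this paper we answer this question, up to a factor $O(\log\log U)$, for deterministic searches without memory or look-ahead. Put

$$\Lambda=\min\{n,\ \log U/\log\log U\},$$

with logarithms to base 2. For $U\ge n^2$ and the pushes as implemented in [10], every such search needs $\Omega(n\Lambda)$ iterations on some network (Theorem 3.4). The search may use vertex names, exact residual capacities, all excesses and unlimited computation, so the bound does not rely on unfavorable tie-breaking. The better of MA search and breadth-first search takes $O(n\min\{n,\log U\})$ iterations.

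Two explicit networks complement this result. On the first, for $U\ge n^2$, all approximately greedy orderings need $\Omega(n\Lambda)$ iterations, even with randomness, memory and knowledge of the whole network (Theorem 4.2). On the second, for $U\ge8$, MA orderings need $\Omega(n\min\{n,\log U\})$ iterations even if each iteration sends a maximum flow along the ordering (Theorem 4.3).

The closest earlier result is Shioura's real-valued instance [15] on which Fujishige's original algorithm does not terminate. FMAP solves that instance in five iterations [10]. Bad instances for other particular algorithms were given by Queyranne [12], Galil [8], and Cheriyan and Maheshwari [3], and Zadeh [16] treated tie-breaking variants of the Edmonds–Karp algorithms. We know of no earlier bound covering all searches in the scheme of [10]. Our model resembles the priority algorithms of Borodin, Nielsen and Rackoff [1], and our adversary uses the Sauer–Shelah lemma [13, 14]. The bounds concern this scheme only; other methods find maximum flows in almost-linear time for polynomially bounded $U$ [2].

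Section 2 defines the scheme and records the upper bounds. Section 3 proves the main theorem, Section 4 gives the two explicit networks, and Section 5 concludes.

## 2. Preflows and Search Rules

A network has vertex set $V=\{1,\dots,n\}$, a source $s^+$, a sink $s^-$, and integer arc capacities $c$ of at most $U$. There are no parallel arcs, but opposite arcs are allowed. For an integer function $\varphi$ on the arcs with $0\le\varphi\le c$, the *excess* $\mathrm{ex}(v)$ is the inflow minus the outflow at $v$. We call $\varphi$ a *preflow* if $\mathrm{ex}(v)\ge0$ for all $v\ne s^+$. A vertex other than $s^-$ is *active* if its excess is positive.

The *residual capacity* of a pair $(u,v)$ is

$$r(u,v)=c(u,v)-\varphi(u,v)+\varphi(v,u),$$

where missing arcs contribute zero. The pair is a *residual arc* if $r(u,v)>0$. Pushing $\delta$ units along it lowers $r(u,v)$ and $\mathrm{ex}(u)$ by $\delta$, and raises $r(v,u)$ and $\mathrm{ex}(v)$ by $\delta$.

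A *search ordering* is a list $(v_0=s^-,v_1,\dots,v_p)$ of all vertices that can reach $s^-$ by residual arcs, in which each $v_i$ with $i\ge1$ has a residual arc to an earlier vertex. A residual arc from a later to an earlier vertex is *descending*. In an *MA ordering*, each $v_{i+1}$ maximizes the label $b(w)=\sum_{j\le i}r(w,v_j)$ among the vertices not yet listed.

**Procedure** Sweep

**Step 0**: Saturate the arcs leaving $s^+$ and leave all other arcs empty.

**Step 1**: Choose a search ordering. If it contains no active vertex, stop.

**Step 2**: For $i=p,p-1,\dots,1$, scan the descending arcs $(v_i,u)$ and push $\min\{\mathrm{ex}(v_i),r(v_i,u)\}$ along each. Go to Step 1.

An *iteration* is an execution of Steps 1 and 2. In *queue order*, the descending arcs of a vertex are scanned by the position of their heads, earliest first. With MA orderings and queue order, Sweep is the first phase of FMAP as implemented in [10, Section 4.3]. It ends with a maximum preflow. We do not count the further iterations that turn this preflow into a flow.

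A *search rule* is a function that selects $v_{i+1}$ from the following data:

1. the numbers $n$ and $U$, the terminals, and the number of completed iterations;
2. the excesses of all vertices;
3. the sequence $(v_0,\dots,v_i)$ and the values $r(w,v_j)$ and $r(v_j,w)$ for all $w\in V$ and $j\le i$.

It must select an unlisted vertex with a residual arc to a listed one, whenever such a vertex exists. By extending it arbitrarily, we assume that it is defined on all data of this form. A rule sees $r$, but not $c$ and $\varphi$ separately, and it retains nothing from earlier searches. Examples are MA, widest-arc, breadth-first, depth-first and lexicographic searches (see [4]), with ties broken by any function of these data.

The following proposition gives the upper bounds. Its second part is the usual distance argument [6, 9].

**Proposition 2.1.** *For any scanning order,* Sweep *performs $O(n\log nU)$ iterations with MA orderings, and at most $n^2$ iterations with breadth-first orderings.*

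*Proof.* The first bound is [10, Theorem 3.3]. For the second, let $d(v)$ be the residual distance from $v$ to $s^-$. The ordering is nondecreasing in $d$, and new residual arcs lead from earlier to later vertices. Hence no distance decreases.

After any iteration but the last, some active vertex $v$ can still reach $s^-$. It has saturated all its descending arcs, so $d(v)$ has increased and is still finite. This happens at most $n-2$ times for each vertex. □

## 3. A Lower Bound for Every Search Rule

Fix a search rule and use queue order. Our network keeps all undelivered flow at one vertex. In each of $L$ stages the search meets $k+g$ candidates that look alike. Of these, $g$ are *gates* leading to the next stage and $k$ are *traps*. The first trap selected attracts all the excess and delivers only a small part of it. We shall arrange that the rule selects all $k$ traps, in $k$ separate iterations, before it finds a gate.

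The traps must be reused in many stages, and this is the main difficulty. The names of earlier gates carry information about which vertices are traps. The rule can also record information in the residual capacities, through its choice of routes. A counting argument will show that this information is insufficient.

Let $n$ be sufficiently large and $U\ge n^2$. Put

$$\lambda=\log U,\qquad k=\left\lfloor\frac{n-2}{61}\right\rfloor,\qquad L=\min\left\{k,\left\lfloor\frac{\lambda}{12\log\lambda}\right\rfloor\right\}, \tag{1}$$

so that $kL=\Omega(n\Lambda)$. Also put

$$g=\lceil k/\lambda^2\rceil,\qquad \rho=\lceil k/g\rceil+1,\qquad \Delta_\ell=\rho^{L-\ell},\qquad M=k\sum_{\ell=1}^{L}\Delta_\ell .$$

Then $1\le g\le k$ and $2\le\rho\le\lambda^3$, so $\rho^L\le U^{1/4}$. It follows that

$$LM\le k\rho^{2L}\le U,\qquad U^{(g-1)L}\le2^{(g-1)\lambda^2}\le2^k. \tag{2}$$

Fix distinct vertices $s^+$ and $q$, *hubs* $z_1=s^-,z_2,\dots,z_L$, and a set $P$ of $N=60k$ further vertices. Any remaining vertices are isolated.

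A *plan* consists of a set $Y\subseteq P$ of traps, $k$-element subsets $Y_1,\dots,Y_L$ of $Y$, and pairwise disjoint $g$-element sets $X_1,\dots,X_L\subseteq P\setminus Y$ of gates. Write

$$S_\ell=X_\ell\cup Y_\ell,\qquad P_\ell=P\setminus\bigcup_{j<\ell}X_j,\qquad K_\ell=\{z_1,\dots,z_\ell\}\cup\bigcup_{j<\ell}X_j .$$

The network of the plan has the following arcs. By (2), all capacities are at most $U$.

| Type | Arcs | Capacity |
|---|---|---|
| (a) | $(s^+,q)$ | $M$ |
| (b) | $(u,y)$ for $u\in Y\cup\{q\}$, $y\in Y$, $u\ne y$ | $LM$ |
| (c) | $(w,z_\ell)$ for $w\in S_\ell$, $\ell\le L$ | $\Delta_\ell$ |
| (d) | $(z_{\ell+1},x)$ for $x\in X_\ell$, $\ell<L$ | $\Delta_\ell$ |
| (e) | $(z_\ell,w)$ for $w\in P_\ell\setminus S_\ell$, $\ell\le L$ | $\Delta_\ell$ |

The arcs of type (e) will carry no flow. They conceal the reverse arcs left by traps that have already been used.

We first describe what the rule sees in stage $\ell$, using only $X_1,\dots,X_{\ell-1}$. A *position* of stage $\ell$ is a triple $(f,h,R)$ with the following properties.

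- The *holder* $h$ belongs to $P\cup\{q\}$.
- The set $R\subseteq P_\ell\setminus\{h\}$ has $k+g-t$ elements, for some $t$ with $0\le t\le k$.
- For each $j<\ell$, every gate $x\in X_j$ has a *load* $f(x)\in[0,\Delta_j]$ that is a multiple of $\Delta_\ell$, and

$$\sum_{x\in X_j}f(x)=k\sum_{j<i<\ell}\Delta_i+t\Delta_\ell . \tag{3}$$

The right side of (3) is less than $k\Delta_j/(\rho-1)\le g\Delta_j$. Hence each $X_j$ with $j<\ell$ contains a gate of load less than $\Delta_j$.

The *view* of the position specifies the residual capacities of all pairs that meet $K_\ell$:

$$\begin{aligned}
r(z_{j+1},x)=r(x,z_j)&=\Delta_j-f(x) &&(x\in X_j,\ j<\ell),\\
r(x,z_{j+1})=r(z_j,x)&=f(x) &&(x\in X_j,\ j<\ell),\\
r(z_j,w)&=\Delta_j &&(w\in P_{j+1},\ j<\ell),\\
r(z_\ell,w)&=\Delta_\ell &&(w\in P_\ell\setminus R),\\
r(w,z_\ell)&=\Delta_\ell &&(w\in R).
\end{aligned}\tag{4}$$

All other such pairs have residual capacity zero. The view also specifies that $(\ell-1)k+t$ iterations are complete. With $F=k\sum_{i<\ell}\Delta_i+t\Delta_\ell$, it assigns excess $-M$ to $s^+$, $F$ to $s^-$, $M-F$ to $h$, and zero to all other vertices. These data suffice to run the rule until it selects a vertex outside $K_\ell$.

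**Lemma 3.1.** *On the view of $(f,h,R)$, the rule eventually selects a vertex outside $K_\ell$. The first such vertex $y$ lies in $R$, and $z_1,\dots,z_\ell$ precede it. For each $j<\ell$, the descending arcs of $z_{j+1}$ all lead to gates of $X_j$ with load less than $\Delta_j$.*

*Proof.* The vertices of $R$ can reach $s^-$ through gates that are not fully loaded, so the search cannot end inside $K_\ell$.

By (4), for each $j\le\ell$, every residual arc entering $K_j$ has head $z_j$. Thus $z_j$ is listed before any vertex outside $K_j$. For $j=\ell$ the tails of these arcs form $R$, so $y\in R$.

For $j<\ell$, it follows that all vertices preceding $z_{j+1}$ lie in $K_j\cup X_j$. By (4), the only residual arcs from $z_{j+1}$ into this set are those stated. □

Suppose that $t<k$. For each $j<\ell$, let $x_j$ be the earliest head of a descending arc of $z_{j+1}$. Obtain $f'$ from $f$ by adding $\Delta_\ell$ to the load of each $x_j$. Since $\Delta_j-f(x_j)$ is a positive multiple of $\Delta_\ell$, the triple $(f',y,R\setminus\{y\})$ is again a position. We call this transition the *move* from $(f,h,R)$, and say that it *selects* $y$. Moves are defined without reference to $Y$.

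We next relate moves to actual iterations. In the network of a plan, a preflow *realizes* $(f,h,R)$ if $X_\ell\subseteq R\subseteq S_\ell$, $h\in Y\cup\{q\}$, and the following conditions hold.

(R1) The arc $(s^+,q)$ is saturated. So are the arcs $(y,z_j)$ with $y\in Y_j$, $j<\ell$, and the arcs $(y,z_\ell)$ with $y\in S_\ell\setminus R$. For $x\in X_j$, $j<\ell$, both $(z_{j+1},x)$ and $(x,z_j)$ carry $f(x)$. Every other arc not of type (b) is empty.

(R2) No vertex other than $h$ is active.

(R3) For each arc $(u,y)$ of type (b), $r(u,y)$ is at least $M$ times the number of unsaturated arcs from $y$ to hubs.

**Lemma 3.2.** *Suppose that the preflow after $(\ell-1)k+t$ iterations realizes a position $(f,h,R)$ of stage $\ell$ with $|R|=k+g-t$ and $t<k$. If the move selects a vertex $y\in Y_\ell$, then* Sweep *performs another iteration, and the resulting preflow realizes the new position.*

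*Proof.* By (R1), the residual capacities of the pairs meeting $K_\ell$ are those of (4). In particular, for $j<\ell$ and $w\in P_{j+1}$, the residual arc $(z_j,w)$ is either an empty arc of type (e) or the reverse of a saturated arc of type (c). By (R1) and (R2), the excesses also agree with the view. Hence the actual ordering agrees with that of Lemma 3.1 up to and including $y$.

The arc $(y,z_\ell)$ is empty, so $r(h,y)\ge M$ by (R3). Thus $h$ is listed, and it comes after $y$. Its excess $M-F$ is at least $\Delta_\ell$ because $t<k$. Therefore the procedure does not stop.

No vertex after $h$ has anything to push. Since $h\notin R$, it has no residual arc into $K_\ell$. Its first descending arc is therefore $(h,y)$, and all its excess goes to $y$. The only descending arc of $y$ is $(y,z_\ell)$. So $y$ sends $\Delta_\ell$ units and keeps the rest. By Lemma 3.1 and queue order, these units follow the path

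$$z_\ell,\ x_{\ell-1},\ z_{\ell-1},\ \dots,\ x_1,\ z_1 .$$

Every arc of this path has residual capacity at least $\Delta_\ell$, so no excess is left on the way. This proves (R1) and (R2) for the new position.

Among the arcs of type (b), only $(h,y)$ loses residual capacity. It loses at most $M$, while $y$ loses one unsaturated arc to a hub. This proves (R3). □

A *state* of stage $\ell$ is a pair $\sigma=(f,h)$, where $h\in P\cup\{q\}$ and $f$ satisfies the conditions on loads with $t=0$. Each load has at most $U$ possible values, and (3) determines one load in each $X_j$ from the others. By (2), for fixed $X_1,\dots,X_{\ell-1}$ the number of states is at most

$$(N+1)\,U^{(g-1)L}\le2^{7k}. \tag{5}$$

Let $S\subseteq P_\ell\setminus\{h\}$ have $k+g$ elements. Making $k$ moves from $(f,h,S)$ leaves $g$ vertices of $S$ unselected. Denote their set by $\Gamma_\sigma(S)$. If we put $X_\ell=\Gamma_\sigma(S)$ and give these gates load zero, the final loads and holder form a state of stage $\ell+1$.

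For $Y\subseteq P_\ell$, call a $g$-element set $X$ *available* for $(\sigma,Y)$ if $X\cap Y=\emptyset$ and $X=\Gamma_\sigma(S)$ for some such $S$ with $S\setminus X\subseteq Y$. Call $Y$ *$\sigma$-poor* if fewer than $k$ sets are available for $(\sigma,Y)$. The next lemma shows that poor sets are rare, whatever the rule does.

**Lemma 3.3.** *For each state $\sigma$ of stage $\ell$, at most $2^{30k}$ subsets of $P_\ell$ are $\sigma$-poor.*

*Proof.* A family *shatters* a set $T$ if every subset of $T$ equals $Y\cap T$ for some member $Y$. The Sauer–Shelah lemma [13, 14] states that a family of more than $\sum_{i\le d}\binom Ni$ subsets of an $N$-element set shatters some set of $d+1$ elements. For $d=6k$ this sum is at most

$$(eN/d)^d=(10e)^{6k}<2^{30k}.$$

If the assertion fails, the $\sigma$-poor sets therefore shatter a set of $6k+1$ elements. Hence they shatter a set $T\subseteq P_\ell\setminus\{h\}$ of $6k$ elements.

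For $Z\subseteq T$, let

$$\mathcal G(Z)=\{\Gamma_\sigma(S)\mid S\subseteq Z,\ |S|=k+g\}.$$

Delete from $Z$ one vertex of each member of $\mathcal G(Z)$. What remains has no subset $S$ of size $k+g$, since $\Gamma_\sigma(S)\subseteq S$ would contain a deleted vertex. Hence

$$|\mathcal G(Z)|>|Z|-k-g\ge|Z|-2k .$$

The average size of a subset of $T$ is $3k$. So there are more than $k2^{6k}$ pairs $(Z,X)$ with $X\in\mathcal G(Z)$. The map $(Z,X)\mapsto(Z\setminus X,X)$ is injective. Thus some $B\subseteq T$ occurs as $Z\setminus X$ for more than $k$ different sets $X$.

Choose a $\sigma$-poor set $Y$ with $Y\cap T=B$. Each of these sets $X$ lies in $T\setminus B$, and so is disjoint from $Y$. Each also equals $\Gamma_\sigma(S)$ for some $S$ with $S\setminus X\subseteq B\subseteq Y$. They are all available for $(\sigma,Y)$, a contradiction. □

We can now choose the gates stage by stage, postponing the choice of the traps to the end.

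**Theorem 3.4.** *There are absolute constants $\gamma>0$ and $n_0$ with the following property. For all $n\ge n_0$, all $U\ge n^2$ and every search rule, there is a network with $n$ vertices and integer capacities at most $U$ on which* Sweep, *with this rule and queue order, performs at least $\gamma n\Lambda$ iterations.*

*Proof.* Put $Q=120N^{g-1}$. Since $L\le k$ and $N\le U$, (2) gives $Q^L\le2^{8k}$.

We construct sets $X_1,\dots,X_L$ and families $\mathcal F_1\supseteq\dots\supseteq\mathcal F_{L+1}$. The family $\mathcal F_\ell$ will consist of subsets of $P_\ell$ and satisfy

$$|\mathcal F_\ell|\ge2^{60k}/Q^{\ell-1}\ge2^{52k}.$$

Each $Y\in\mathcal F_\ell$ will have an associated state $\sigma_\ell(Y)$ of stage $\ell$. Initially $\mathcal F_1$ contains all subsets of $P$, and $\sigma_1(Y)$ has no loads and holder $q$.

Suppose that $X_1,\dots,X_{\ell-1}$ and $\mathcal F_\ell$ are given, with $\ell\le L$. By (5) and Lemma 3.3, at most $2^{37k}$ sets are poor for some state. So for at least half of the members $Y$ of $\mathcal F_\ell$, at least $k$ sets are available for $(\sigma_\ell(Y),Y)$. There are at most $N^g$ sets of size $g$. One of them, which we take as $X_\ell$, is therefore available for at least

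$$\frac{k|\mathcal F_\ell|}{2N^g}=\frac{|\mathcal F_\ell|}{Q}$$

members. Let these members form $\mathcal F_{\ell+1}$. They are disjoint from $X_\ell$. For each of them, fix a set $S_\ell(Y)$ witnessing availability, and let $\sigma_{\ell+1}(Y)$ be the state reached by the corresponding $k$ moves.

Finally choose any $Y\in\mathcal F_{L+1}$ and put $Y_\ell=S_\ell(Y)\setminus X_\ell$. This gives a plan with $S_\ell=S_\ell(Y)$.

In its network, the preflow of Step 0 realizes the position formed by $\sigma_1(Y)$ and $S_1$. The $k$ moves from $\sigma_\ell(Y)$ and $S_\ell$ select exactly the vertices of $Y_\ell$, so Lemma 3.2 applies to each of them in turn. If $\ell<L$, the preflow after these moves realizes the position formed by $\sigma_{\ell+1}(Y)$ and $S_{\ell+1}$. Indeed, (R1)–(R3) for that position are the same conditions as for the last position of stage $\ell$. By induction, Sweep performs at least $kL=\Omega(n\Lambda)$ iterations. □

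A search rule may choose between MA and breadth-first search according to $n$ and $U$. Proposition 2.1 thus shows that Theorem 3.4 is tight up to a factor $O(\log\log U)$. For $\log U\ge n\log n$ we have $\Lambda=\Theta(n)$, and the optimal worst-case number of iterations is $\Theta(n^2)$.

By (R3), all vertices of $Y$ are listed in each of these iterations, and there are $\Omega(n^2)$ residual arcs among them. An implementation that scans all residual arcs entering listed vertices, as that of [10] does, therefore takes $\Omega(n^3\Lambda)$ time. The queue-based algorithm of Goldberg and Tarjan [9] takes $O(n^3)$ time on every network.

## 4. Bad Instances for Stronger Algorithms

We now consider two ways of leaving the model of Section 3: giving the search more information, and giving the push step more freedom.

### 4.1. Greedy orderings with unrestricted information

Call a search ordering *$\alpha$-greedy* if, whenever a vertex $u$ has exactly one descending arc $(u,v)$, every later vertex $w$ satisfies

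$$r(w,v)\le\alpha\,r(u,v).$$

This is a weak capacitated analogue of maximal neighborhood search [4]. MA orderings are 1-greedy. So are widest-arc orderings, and breadth-first orderings that examine the arcs entering each vertex by decreasing residual capacity. An ordering that always maximizes the MA label to within a factor $\alpha$ is $\alpha$-greedy. We make no assumption about how the ordering is found.

Keep $\lambda$, $k$ and $L$ from (1), and redefine the other parameters by

$$\beta=\lfloor\lambda\rfloor+1,\qquad g=\lfloor k/L\rfloor,\qquad \rho=8\beta^2L,\qquad \Delta_\ell=\rho^{L-\ell},$$

$$D=\beta\sum_{\ell=1}^L\Delta_\ell,\qquad M=(k+\beta)D .$$

Take vertices $s^+$ and $q$, a set $Y$ of $k$ traps, hubs $z_1=s^-,\dots,z_L$, and disjoint sets $X_1,\dots,X_{L-1}$ of $g$ gates each. Add isolated vertices to reach $n$. The arcs are:

- $(s^+,q)$ and $(q,y)$ for $y\in Y$, of capacity $M$;
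- $(y,z_\ell)$ for $y\in Y$ and $\ell\le L$, of capacity $\beta\Delta_\ell$;
- $(z_{\ell+1},x)$ and $(x,z_\ell)$ for $x\in X_\ell$ and $\ell<L$, of capacity $\Delta_\ell$.

For large $n$ and $U\ge n^2$ we have $\rho\le\lambda^4$, so $M\le k\rho^L\le kU^{1/3}\le U$.

Call a preflow that saturates $(s^+,q)$ *regular* if it has two properties. First, exactly one vertex $h$ is active, and $h\in Y\cup\{q\}$. Second, each trap $y$ has a *level* $a(y)\in\{1,\dots,L+1\}$ such that $(y,z_j)$ is saturated for $j<a(y)$ and empty otherwise. The initial preflow is regular.

In a regular preflow each trap sends at most $D$ units to the hubs. Hence

$$\mathrm{ex}(h)\ge\beta D,\qquad r(y,q)\le D,\qquad r(q,y)\ge\mathrm{ex}(h)\qquad(y\in Y\setminus\{h\}), \tag{6}$$

and $r(h,q)\ge\mathrm{ex}(h)$ if $h\in Y$. Since $k\le2gL$, the flow through $X_j$ is at most $2k\beta\Delta_j/\rho\le g\Delta_j/2$. Thus, for each $j<L$,

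$$r(z_{j+1},x)=r(x,z_j)\ge\Delta_j/2\quad\text{for some }x\in X_j. \tag{7}$$

Consequently $h$ can reach $s^-$ as long as some trap has level at most $L$.

**Lemma 4.1.** *An iteration with a $\lambda$-greedy ordering and any scanning order preserves regularity. It raises the sum of the levels by at most two.*

*Proof.* Let $B_j$ consist of the hubs $z_i$ with $i>j$, the gates in $X_i$ with $i\ge j$, and the traps of level at least $j$. Every residual arc leaving $B_j$ ends at $z_j$ or goes from a trap to $q$.

We claim that no vertex of $B_j$ precedes both $h$ and $z_j$. Otherwise the first vertex $u$ of $B_j$ does so, and it is a trap whose only descending arc is $(u,q)$. Then $q$ precedes $h$, so $h\in Y$. By (6), $r(h,q)\ge\beta D>\lambda r(u,q)$, contradicting greediness.

Now let $z_{j+1}$ be a hub preceding $h$. Its residual arcs lead into $X_j\cup B_{j+1}$. By the claim, its descending arcs all lead into $X_j$. A gate of $X_j$ preceding $z_{j+1}$ has only one descending arc, which goes to $z_j$. Apply greediness to the first gate $x$ of $X_j$. By (7),

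$$r(z_{j+1},x)=r(x,z_j)\ge\Delta_j/(2\lambda). \tag{8}$$

Moreover, a trap $y$ of level at most $j$ has $r(y,z_j)=\beta\Delta_j>\lambda r(x,z_j)$. So it precedes $x$, and hence $z_{j+1}$. It follows that a trap $y$ equal to or preceding $h$ can have descending arcs only to $q$ and, if $a(y)\le L$, to $z_{a(y)}$.

Consider Step 2. If $h\in Y$, it saturates at most one arc to a hub and leaves the others unchanged. Its remaining excess either stays at $h$ or goes entirely to $q$. If $q$ holds or receives the excess, then by (6) it sends all of it to one earlier trap $y$. That trap saturates its only descending arc $(y,z_{a(y)})$ and keeps the rest. So at most two levels rise, each by one.

Every hub that receives flow precedes $h$. The amount reaching $z_{j+1}$ is at most $2\beta\Delta_{j+1}\le\Delta_j/(2\lambda)$. By (8) it is all passed to gates of $X_j$, which pass it on to $z_j$. Hence no hub or gate is active afterwards. □

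The sum of the levels must rise by $kL$ before the procedure stops. This proves the following theorem.

**Theorem 4.2.** *For all sufficiently large $n$ and all $U\ge n^2$, there is a network with $n$ vertices and integer capacities at most $U$ on which every run of* Sweep *with $(\log U)$-greedy orderings performs $\Omega(n\Lambda)$ iterations, whatever scanning orders it uses.*

### 4.2. MA orderings with blocking steps

A *blocking step* sends integer amounts along descending arcs, within their residual capacities. The result must be a preflow in which no active vertex can reach $s^-$ by unsaturated descending arcs. Step 2 is a blocking step. So is sending a maximum flow from the active vertices to $s^-$ along the descending arcs.

**Theorem 4.3.** *For all $n\ge8$ and $U\ge8$, there is a network with $n$ vertices and integer capacities at most $U$ on which* Sweep *with MA orderings performs $\Omega(n\min\{n,\log U\})$ iterations, even if Step 2 is replaced by arbitrary blocking steps.*

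*Proof.* Here put $k=2\lfloor(n-2)/6\rfloor$, $L=\min\{k,\lfloor\log U\rfloor-1\}$ and $\Delta_\ell=2^{L-\ell}$. Besides the terminals, take vertices $q_i,y_i$ for $i\le k$ and $u_\ell$ for $\ell\le L$, and add isolated vertices to reach $n$. For all $i$ and $\ell$, set

$$c(s^+,q_i)=2^L,\quad c(q_i,u_\ell)=2^{L+1},\quad c(u_\ell,y_i)=\Delta_\ell,\quad c(y_i,s^-)=2^L-1 .$$

We always have $r(q_i,u_\ell)\ge2^L$. For $\ell<L$, say that a preflow is in *stage $\ell$* if:

- no $y_i$ is active;
- all arcs $(u_j,y_i)$ with $j<\ell$ are saturated, and no flow enters $u_j$ for $j>\ell$;
- each arc $(u_\ell,y_i)$ is saturated or empty, and a positive even number of them are empty.

The initial preflow is in stage 1. We show that an iteration in stage $\ell$ saturates exactly two of the empty arcs, leaves the others empty, and preserves the first two conditions. This gives at least $k(L-1)/2$ iterations.

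The value $r(y_i,s^-)$ is $2\Delta_\ell-1$ if $(u_\ell,y_i)$ is empty, and $\Delta_\ell-1$ otherwise. Since $\Delta_\ell<2\Delta_\ell-1<2\Delta_\ell$, every MA ordering begins $s^-,y,y',u_\ell$, where $(u_\ell,y)$ and $(u_\ell,y')$ are empty.

From then on, each unlisted $q_i$ has label at least $2^L$. The total residual capacity leaving any $y_i$ is $2^L-1$. For $j>\ell$, the label of $u_j$ is $2\Delta_j<2^L$ until another $y_i$ is listed. Hence all the $q_i$ precede the remaining $y_i$ and all $u_j$ with $j>\ell$.

The supply $k2^L$ exceeds the capacity into $s^-$, so some vertex is always active. In stage $\ell$ it is a $q_i$ or has a residual arc to one. It is therefore listed, and the procedure does not stop.

In the blocking step, no flow can enter $u_j$ for $j>\ell$. Flow can enter the $y_i$ only along $(u_\ell,y)$ and $(u_\ell,y')$. The only descending arcs of $y$ and $y'$ lead to $s^-$, and this flow cannot saturate them. So $y$ and $y'$ remain inactive.

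Suppose that $(u_\ell,y)$ or $(u_\ell,y')$ is left unsaturated. Then fewer than $2\Delta_\ell\le2^L$ units reach $s^-$ in this step. By the blocking condition, $u_\ell$ and all $q_i$ end inactive. The earliest active vertex after the step is therefore some $u_j$ with $j<\ell$.

The descending arcs of $u_j$ lead to vertices $q_i$, so they must all have been saturated. Since $u_j$ still has inflow, some $q_i$ comes after it. Thus the label of $u_j$ was at least $2^L$ when it was listed, and it has sent at least $2^L$ units to earlier vertices. None of these is active, so all those units have reached $s^-$. This is a contradiction. □

In particular, the $O(n\log nU)$ iteration bound of [10] is attained for $n\le U\le2^n$ under every choice of blocking steps.

Changing both the ordering and the pushes does help. Use breadth-first orderings, and in each iteration send a blocking flow along descending paths from the active vertices to $s^-$. No new vertex becomes active, and each listed vertex that stays active increases its distance to $s^-$. Hence at most $n$ iterations suffice. This is Dinic's argument [5].

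## 5. Conclusion

For $U\ge n^2$ and queue order, we have determined the best worst-case iteration count of a search rule in the Matsuoka–Fujishige scheme to within a factor $O(\log\log U)$. MA search is within this factor of optimal for $U\le2^n$, and breadth-first search is optimal up to a constant for $\log U\ge n\log n$. The lower bound persists for approximately greedy orderings with unrestricted information, and for MA orderings with arbitrary blocking steps.

We have not closed the $\log\log U$ gap, and Theorem 3.4 does not cover randomized rules. All our lower bounds are at most quadratic in $n$, so they do not decide whether FMAP is strongly polynomial.
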